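\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{One Step Suffices: A Short Proof of the Stationarity Rate under One-Sided H\"older Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Ahmadova and Huseynov that, under a
one-sided H\"older condition with exponent \(\alpha\), adaptive gradient descent
finds a gradient of norm \(O(K^{-\alpha/(1+\alpha)})\) within \(K\) steps. The
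usual argument integrates the regularity condition to obtain a descent lemma,
applies it at every step, and sums powers of the gradient norms. We select one
step with at most average decrease and apply Rolle's theorem to it. This uses
the regularity condition at a single pair of points and gives the same explicit
constant for all parameters. The same calculation covers the safeguarded rates.
We also replace the twelve-step proof of the accompanying convergence theorem
for backtracking by two paragraphs, which need no H\"older condition and no
result on connectedness of cluster sets.
\end{abstract}

% ============================================================
\section{Introduction}
\label{sec:introduction}
% ============================================================

Stationarity bounds for gradient descent compare the decrease that the gradient
predicts with the decrease that actually occurs. The discrepancy is usually
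controlled by Lipschitz or H\"older continuity of the gradient.
\citet{ah2026} assume only the one-sided condition
\begin{equation}
    \label{eq:osh}
    \ip{\nabla F(x)-\nabla F(y)}{x-y}
    \leq c_\alpha\norm{x-y}^{1+\alpha}.
\end{equation}
Their main result, Theorem~1 of their paper, states that a step size
proportional to \(\norm{\nabla F(x_k)}^{(1-\alpha)/\alpha}\) gives
\[
    \min_{0\leq k<K}\norm{\nabla F(x_k)}
    =O\left(K^{-\alpha/(1+\alpha)}\right),
\]
with an explicit constant. Their Theorem~3, which has the longest proof, states
that backtracking converges to a critical point when \(F\) is also coercive and
its critical points are isolated.

This paper simplifies both proofs. For the rate, consider a gradient step from
\(x\) to \(x-s\), with predicted decrease \(P=\ip{\nabla F(x)}{s}\) and actual
decrease \(D=F(x)-F(x-s)\). Rolle's theorem provides \(t\in(0,1)\) such that
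\[
    P-D=\frac{\ip{\nabla F(x)-\nabla F(x-ts)}{ts}}{(1+\alpha)\,t^{1+\alpha}}.
\]
The numerator is the left side of \eqref{eq:osh}, and the unknown \(t\) cancels
once \eqref{eq:osh} is applied. For the adaptive step this bounds \(P\) by a
multiple of \(D\). A single step with small \(D\) therefore proves the theorem,
and such a step exists because \(F\) is bounded below.

\paragraph{Contributions.}
All proofs are self-contained.

\begin{enumerate}[leftmargin=1.5em]
    \item \textbf{The rate from one pair of points.}
    We prove the main theorem with its original hypotheses and constant, using
    one instance of \eqref{eq:osh}. There is no integration, no preliminary
    lemma, and no need to show that the method is monotone.

    \item \textbf{Safeguarded rates from the same calculation.}
    Applying the calculation to a rejected trial step gives the line-search
    bounds.

    \item \textbf{Convergence without curvature estimates.}
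    We prove convergence of backtracking from continuity of the gradient and
    compactness of a ball. The argument also allows countably many critical
    points.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} credits the earlier arguments, and
Section~\ref{sec:background} fixes notation. The results are stated in
Section~\ref{sec:main}, and Section~\ref{sec:conclusion} assesses the
simplification. Appendix~\ref{app:proofs} contains the proofs.
Appendix~\ref{app:rejected} explains a hypothesis on rejected steps.

% ============================================================
\section{Related work}
\label{sec:related}
% ============================================================

\paragraph{H\"older stationarity rates.}
For Lipschitz gradients, the proof by descent lemma and summation is in
\citet{nesterov2004}. For H\"older gradients, the gradient-dependent step and
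its rate appear in \citet{yashtini2016} and in
\citet[Proposition~2.7]{bolte2020}. \citet[Remark~3.6]{ahookhosh2025} carry out
the summation for an abstract descent inequality. \citet{ah2026} follow the same
route under \eqref{eq:osh}, and it is the simplest earlier proof that we know.
Our auxiliary function is the classical one from the proof of Cauchy's mean
value theorem, with comparison function \(t^{1+\alpha}\). The ordinary mean
value theorem, used in the same way, would lose the factor \(1+\alpha\).

\paragraph{Line search.}
The acceptance test is due to \citet{armijo1966}, and bounding the accepted step
through the last rejected one is standard. Cluster points of backtracking are
known to be critical for every \(C^1\) objective
\citep[Proposition~1.2.1]{bertsekas1999}. To prove this we use the principle,
developed by \citet{polak1971}, that a method cannot cluster at a point near
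which it always achieves a fixed decrease.

\paragraph{Convergence of the iterates.}
The classical passage from cluster points to convergence rests on connectedness
of the cluster set \citep{ostrowski1966}, and \citet{ah2026} invoke this result.
\citet[Theorem~2.1]{truong2018} had already shown, for \(C^1\) objectives with
countably many critical points, that backtracking either converges or tends to
infinity. Their proof uses connectedness of the cluster set in real projective
space. Thus the H\"older condition was known to be unnecessary for convergence.
We look directly at the steps that leave a ball, in the spirit of Ostrowski's
argument and of \citet[Lemma~4.10]{more1983}.

% ============================================================
\section{Background}
\label{sec:background}
% ============================================================

Throughout, \(F\in C^1(\R^d,\R)\), and \(\beta,\rho\in(0,1)\) are fixed. We write
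\[
    g_k=\nabla F(x_k),\qquad
    x_{k+1}=x_k-\eta_kg_k,\qquad
    D_k=F(x_k)-F(x_{k+1}).
\]
The set \(Q\subset\R^d\) is convex and contains the iterates, hence also the
update segments. For \(K\geq1\), put
\[
    F_\star=\inf_QF,\qquad \delta_K=\frac{F(x_0)-F_\star}{K}.
\]

\subsection{Regularity model}

\begin{assumption}[One-sided H\"older curvature]
\label{ass:osh}
Inequality \eqref{eq:osh} holds for all \(x,y\in Q\), with constants
\(c_\alpha>0\) and \(\alpha\in(0,1]\).
\end{assumption}

\subsection{Step rules}
\label{subsec:steps}

The \emph{explicit rule} is
\begin{equation}
    \label{eq:rule}
    \eta_k=a_\beta\norm{g_k}^{(1-\alpha)/\alpha},
    \qquad
    a_\beta=\left(\frac{(1-\beta)(1+\alpha)}{c_\alpha}\right)^{1/\alpha},
\end{equation}
with the convention \(0^0=1\).

\emph{Backtracking from \(\bar\eta>0\)} at a point \(x\) selects the largest
\(\eta\) in the grid \(\{\rho^j\bar\eta:j\geq0\}\) that passes the test
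\begin{equation}
    \label{eq:armijo}
    F(x)-F(x-\eta\nabla F(x))\geq\beta\eta\norm{\nabla F(x)}^2.
\end{equation}
The left side is \(\eta\norm{\nabla F(x)}^2+o(\eta)\). Hence, at a noncritical
point, \eqref{eq:armijo} holds strictly for all small \(\eta>0\). At a critical
point every step passes and the iterate does not move. In both cases the search
terminates.

% ============================================================
\section{Main theory}
\label{sec:main}
% ============================================================

We state the explicit rate first, followed by the safeguarded rates and the
convergence theorem. The first statement is Theorem~1 of \citet{ah2026}.

\begin{theorem}[Explicit stationarity rate]
\label{thm:rate}
Let Assumption~\ref{ass:osh} hold, let \(F_\star>-\infty\), and let the steps
follow \eqref{eq:rule}. For each \(K\geq1\),
\[
    \min_{0\leq k<K}\norm{\nabla F(x_k)}
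    \leq
    \left(\frac{F(x_0)-F_\star}{\beta a_\beta K}\right)^{\alpha/(1+\alpha)}.
\]
\end{theorem}

The proof uses less than the theorem assumes. For a given \(K\), it needs
\eqref{eq:osh} only on the segment of one step \(k<K\) with
\(D_k\leq\delta_K\), for example the step of least decrease. No curvature bound
is required on the other \(K-1\) segments.

\begin{proposition}[Safeguarded rates]
\label{prop:safe}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
    \item Let Assumption~\ref{ass:osh} hold, and let \(\eta_k\) be found by
    backtracking from \(\bar\eta_k>0\). If a trial step is rejected, suppose that
    the last rejected point \(x_k-(\eta_k/\rho)g_k\) lies in \(Q\). Then
    \[
        \eta_k\geq
        \min\left\{\bar\eta_k,\ \rho a_\beta\norm{g_k}^{(1-\alpha)/\alpha}\right\}.
    \]
    \item Let \(F_\star>-\infty\), \(\alpha\in(0,1]\), \(a>0\), and
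    \(b\in(0,\infty]\). If every step passes \eqref{eq:armijo} and satisfies
    \(\eta_k\geq\min\{b,\,a\norm{g_k}^{(1-\alpha)/\alpha}\}\), then for each
    \(K\geq1\),
    \[
        \min_{0\leq k<K}\norm{g_k}
        \leq
        \max\left\{
        \left(\frac{\delta_K}{\beta b}\right)^{1/2},
        \left(\frac{\delta_K}{\beta a}\right)^{\alpha/(1+\alpha)}
        \right\}.
    \]
\end{enumerate}
\end{proposition}

Part (ii) with \(b=\infty\) is Theorem~2 of \citet{ah2026}. Taking
\(\bar\eta_k=b=\bar\eta\) and \(a=\rho a_\beta\) gives the bounds of their
Proposition~1. Part (i), applied to proposals
\(\bar\eta_k\geq a'\norm{g_k}^{(1-\alpha)/\alpha}\) with \(a'>0\) fixed, gives
the bound of their Proposition~2. They assume regularity on accepted segments,
but their proofs of these two propositions also use it on rejected ones.
Appendix~\ref{app:rejected} shows that the step bound can fail otherwise. None
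of their three theorems is affected.

\begin{theorem}[Convergence of backtracking]
\label{thm:global}
Let every step be found by backtracking from the same \(\bar\eta>0\), and let
\(z\) be a cluster point of \((x_k)\). Then \(\nabla F(z)=0\). If there are
spheres centered at \(z\), of arbitrarily small positive radius, that contain no
critical point, then \(x_k\to z\).
\end{theorem}

This contains Theorem~3 of \citet{ah2026}. Indeed, \(F(x_k)\leq F(x_0)\), so
coercivity makes the sequence bounded and provides a cluster point \(z\). If
critical points are isolated, all small spheres about \(z\) avoid them. Such
spheres also exist if the critical set is countable, since it then meets only
countably many spheres about \(z\). This recovers the result of
\citet{truong2018} quoted above.

% ============================================================
\section{Conclusion}
\label{sec:conclusion}
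% ============================================================

\paragraph{Discussion.}
Choosing the step before estimating anything reduces Theorem~\ref{thm:rate} to
one application of Rolle's theorem and one instance of the hypothesis. The
integral remainder, the descent estimates for the other steps, and the sum of
powers of gradient norms all drop out. For convergence, the proof of
\citet{ah2026} passes through a descent lemma, an explicit lower bound on the
steps, a summability estimate, connectedness of the cluster set, and finiteness
of the critical set in a sublevel set. The proof of Theorem~\ref{thm:global}
uses none of these.

\paragraph{Limitations.}
The contribution lies in the proofs: the theorems are known and the tools are
classical. The earlier proof of Theorem~\ref{thm:rate} was already short, so the
saving there is smaller than for Theorem~\ref{thm:global}. In particular, the
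inequality in \eqref{eq:rolle} below is still the descent inequality for the
selected step, obtained here from a single pair of points. We do not address the
numerical performance of the method.

{\small
\begin{thebibliography}{99}

\bibitem[Ahmadova and Huseynov(2026)]{ah2026}
A.~Ahmadova and I.~Huseynov.
Learning from the descent direction: Adaptive gradient descent under one-sided
H\"older regularity. arXiv:2607.22906, 2026.

\bibitem[Ahookhosh et~al.(2025)]{ahookhosh2025}
M.~Ahookhosh, S.~Ghaderi, A.~Kabgani, and M.~Rahimi.
Minimizing smooth Kurdyka--{\L}ojasiewicz functions via generalized descent
methods: Convergence rate and complexity. arXiv:2511.10414, 2025.

\bibitem[Armijo(1966)]{armijo1966}
L.~Armijo.
Minimization of functions having Lipschitz continuous first partial derivatives.
\emph{Pacific Journal of Mathematics}, 16:1--3, 1966.

\bibitem[Bertsekas(1999)]{bertsekas1999}
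D.~P. Bertsekas.
\emph{Nonlinear Programming}. Athena Scientific, second edition, 1999.

\bibitem[Bolte et~al.(2020)]{bolte2020}
J.~Bolte, L.~Glaudin, E.~Pauwels, and M.~Serrurier.
A H\"olderian backtracking method for min-max and min-min problems.
arXiv:2007.08810, 2020.

\bibitem[Mor\'e and Sorensen(1983)]{more1983}
J.~J. Mor\'e and D.~C. Sorensen.
Computing a trust region step.
\emph{SIAM Journal on Scientific and Statistical Computing}, 4:553--572, 1983.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Ostrowski(1966)]{ostrowski1966}
A.~M. Ostrowski.
\emph{Solution of Equations and Systems of Equations}.
Academic Press, second edition, 1966.

\bibitem[Polak(1971)]{polak1971}
E.~Polak.
\emph{Computational Methods in Optimization: A Unified Approach}.
Academic Press, 1971.

\bibitem[Truong and Nguyen(2018)]{truong2018}
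T.~T. Truong and T.~H. Nguyen.
Backtracking gradient descent method for general \(C^1\) functions, with
applications to deep learning. arXiv:1808.05160, 2018.

\bibitem[Yashtini(2016)]{yashtini2016}
M.~Yashtini.
On the global convergence rate of the gradient descent method for functions with
H\"older continuous gradients.
\emph{Optimization Letters}, 10:1361--1370, 2016.

\end{thebibliography}
}

\appendix

% ============================================================
\section{Proofs}
\label{app:proofs}
% ============================================================

\subsection{Proof of Theorem~\ref{thm:rate}}

The decreases \(D_0,\dots,D_{K-1}\) total at most \(F(x_0)-F_\star\), so one of
them satisfies \(D_k\leq\delta_K\). Fix this \(k\), drop the index, and put
\(s=\eta g\) and \(P=\ip{g}{s}=\norm{g}\norm{s}\). The function
\[
    h(t)=F(x-ts)+Pt-(P-D)\,t^{1+\alpha}
\]
has \(h(0)=h(1)\), so Rolle's theorem gives \(h'(t)=0\) for some \(t\in(0,1)\).
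Solve this equation for \(P-D\) and apply \eqref{eq:osh} to the points \(x\) and
\(x-ts\) of \(Q\):
\begin{equation}
    \label{eq:rolle}
    P-D
    =\frac{\ip{\nabla F(x)-\nabla F(x-ts)}{ts}}{(1+\alpha)\,t^{1+\alpha}}
    \leq\frac{c_\alpha}{1+\alpha}\norm{s}^{1+\alpha}.
\end{equation}
The rule \eqref{eq:rule} gives
\(\frac{c_\alpha}{1+\alpha}\norm{s}^{\alpha}=(1-\beta)\norm{g}\), so the right
side equals \((1-\beta)P\). Hence
\[
    \beta a_\beta\norm{g}^{(1+\alpha)/\alpha}=\beta P\leq D\leq\delta_K,
\]
which is the required bound. \qed

\subsection{Proof of Proposition~\ref{prop:safe}}

(i) If no trial is rejected, then \(\eta_k=\bar\eta_k\). Otherwise take
\(x=x_k\) and \(s=(\eta_k/\rho)g_k\), with \(P=\norm{g_k}\norm{s}\) and
\(D=F(x)-F(x-s)\). Rejection means \(D<\beta P\), and in particular \(s\neq0\).
The derivation of \eqref{eq:rolle} did not use the step rule, so
\[
    (1-\beta)\norm{g_k}\norm{s}<P-D
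    \leq\frac{c_\alpha}{1+\alpha}\norm{s}^{1+\alpha}.
\]
Thus \(\norm{s}>a_\beta\norm{g_k}^{1/\alpha}\), that is,
\(\eta_k>\rho a_\beta\norm{g_k}^{(1-\alpha)/\alpha}\).

(ii) As before, choose \(k<K\) with \(D_k\leq\delta_K\). Then
\(\beta\eta_k\norm{g_k}^2\leq\delta_K\) by \eqref{eq:armijo}. If
\(\eta_k\geq b\), this bounds \(\norm{g_k}\) by the first entry of the maximum.
Otherwise \(\eta_k\geq a\norm{g_k}^{(1-\alpha)/\alpha}\), and it bounds
\(\norm{g_k}\) by the second. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

\noindent
\textbf{Step 1: Cluster points are critical.}
The values \(F(x_k)\) are nonincreasing and cluster at \(F(z)\), so they
converge and \(D_k\to0\). Suppose that \(\nabla F(z)\neq0\). By
Section~\ref{subsec:steps}, some grid value \(\tau\) satisfies \eqref{eq:armijo}
strictly at \(z\). By continuity, the same \(\tau\) passes at every point near
\(z\). Along a subsequence with \(x_k\to z\), we therefore have
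\(\eta_k\geq\tau\) eventually, and
\[
    D_k\geq\beta\tau\norm{g_k}^2\to\beta\tau\norm{\nabla F(z)}^2>0,
\]
a contradiction. This argument applies to every cluster point.

\medskip

\noindent
\textbf{Step 2: The iterates stop leaving small balls.}
Suppose that \(x_k\not\to z\). Choose a closed ball \(B\) centered at \(z\),
with radius \(0<r<\limsup_k\norm{x_k-z}\), whose boundary contains no critical
point. The sequence is infinitely often inside \(B\) and infinitely often
outside, so there are infinitely many \(k\) with \(x_k\in B\) and
\(x_{k+1}\notin B\). Along a subsequence of these indices, \(x_k\) converges to
some \(y\in B\), which is critical by Step~1. Along the same subsequence,
\[
    \norm{x_{k+1}-x_k}\leq\bar\eta\norm{g_k}\to0,
\]
so \(x_{k+1}\to y\) as well. Thus the critical point \(y\) lies on the boundary
of \(B\), a contradiction. \qed

% ============================================================
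\section{Why Rejected Steps Matter}
\label{app:rejected}
% ============================================================

The condition on the rejected point in Proposition~\ref{prop:safe}(i) cannot be
omitted. Let \(F(x)=x^2/2\) for \(x\geq0\) and \(F(x)=16x^2\) for \(x<0\). Then
\(F\in C^1(\R)\), and Assumption~\ref{ass:osh} holds on \(Q=[0,\infty)\) with
\(\alpha=c_\alpha=1\). Take \(\beta=1/4\), \(\rho=3/4\), and
\(\bar\eta=a_\beta=3/2\). At any \(x>0\), the test \eqref{eq:armijo} reduces to
\(F(1-\eta)\leq1/2-\eta/4\). It rejects \(\eta=3/2\) because \(4>1/8\), rejects
\(\eta=9/8\) because \(1/4>7/32\), and accepts \(\eta=27/32\). Starting from
\(x_0>0\), all accepted segments therefore lie in \(Q\), yet
\[
    \eta_k=\frac{27}{32}<\frac98=\rho\min\{\bar\eta,a_\beta\}.
\]

\end{document}
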